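\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{Deep limits for neural networks that grow in the middle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random network can be made deeper by inserting each new layer anywhere, not only at the input or the output. We ask for which insertion schedules the non-commutative law of large numbers survives, and we answer this for i.i.d.\ non-expansive layers. Each schedule has an explicit index $\tau\in[0,1]$. If $\lambda$ is the usual growth rate, the upper growth rate is always $\lambda$ and the lower one is at least $(2\tau-1)_+\lambda$, with a constant that is optimal for every schedule. We also characterize the schedules that work for all isometries, and those that always give an asymptotic direction. Convergence can fail already in width two. In particular, the Furstenberg--Kesten theorem fails for a rotation and a projection inserted in the middle, while for invertible matrices with a first moment it holds under every schedule.
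\end{abstract}

\section{Introduction}

In this paper we study deep limits of random networks whose new layers are placed between the old ones. Our starting point is the framework of Avelin and Karlsson \cite{AK}. They exhibit metrics for which common layer maps are non-expansive, and obtain almost sure limits from ergodic theorems. They consider two ways of deepening a network,
\begin{equation}\label{eq:two}
T_nT_{n-1}\cdots T_1\qquad\text{and}\qquad T_1T_2\cdots T_n,
\end{equation}
and note that the growth rate is the same for both. A network of depth $n-1$, however, has $n$ places for its next layer. \emph{Where may the new layers go, if the deep limit is to exist?}

For i.i.d.\ layers the law of the network at a given depth does not depend on the places chosen, so convergence in probability is automatic. The question is whether one network, followed as it grows, passes through infinitely many exceptional depths. For commuting layers it does not, by the strong law of large numbers.

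\subsection{Background}

Inserting layers in the interior is an established way of deepening a network, see \cite{CGS,CMHTB}. The ergodic theorems of Furstenberg--Kesten \cite{FKe}, Kingman \cite{Ki} and Gou\"ezel--Karlsson \cite{GK} do not cover it, since the new product no longer contains the old one as a factor.

The closest work we know of is the following. Vladimirov \cite{Vl} allows insertion at arbitrary places in a matrix product, and proves convergence of the products themselves for a special class of deterministic families. Anshelevich and Nguyen \cite{AN} study randomly permuted products of matrices close to the identity. Neither concerns growth rates. Benjamini, H\"aggstr\"om, Peres and Steif \cite{BHPS} resample the terms of an i.i.d.\ sequence and show that the law of large numbers has no exceptional times, while run lengths do. The idea that many local changes produce unusually long runs is theirs, and it underlies our matrix example. Resampling for random walks on groups is studied in \cite{BB}. In form, our criteria resemble the characterization by Bellow, Jones and Rosenblatt \cite{BJR} of the moving averages that satisfy Birkhoff's theorem. To our knowledge, subadditive ergodic theorems under insertion have not been considered.

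\subsection{Our contribution}

Let $p_n$ be the number of layers between $T_n$ and the output when $T_n$ is inserted. Three exact criteria describe the schedules for which a conclusion holds in every integrable i.i.d.\ model.
\begin{itemize}
\item For non-expansive layers, the growth rate exists if and only if
\[
\sum_{m\le n,\ p_m\le tm}p_m=O(n)\qquad\text{for every }t<1.
\]
For every other schedule we find the worst possible loss (Theorem~\ref{thm:main}).
\item For isometries, it exists if and only if, for every $\delta>0$, boundedly many insertions with $\delta n\le p_n\le(1-\delta)n$ occur per doubling of the depth (Theorem~\ref{thm:iso}).
\item An asymptotic direction exists if and only if $p_n/n\to1$ (Theorem~\ref{thm:dir}).
\end{itemize}
The two ends of the network thus play different roles. Inserting $o(n)$ layers away from the input is harmless, while inserting $\log n$ layers away from the output can destroy the limit.

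In Section~\ref{sec:width} we turn to fixed width. Invertible linear layers tolerate every schedule. On the other hand, we give linear, TanH and positive networks of width two whose growth rate does not exist.

\section{The dynamics of growing networks}

Let $T_1,T_2,\dots$ be i.i.d.\ layer maps. We write compositions as words, with the output on the left and the input on the right. The length of a word $w$ is $|w|$, and a \emph{subword} always consists of consecutive letters.

\begin{definition}
A \emph{schedule} is a sequence of integers $0\le p_n\le n-1$. The network $F_n$ is obtained from $F_{n-1}$ by inserting $T_n$ after the first $p_n$ letters, with $F_0$ empty. The \emph{index} of the schedule is
\[
\tau=\sup\Big\{t\in[0,1]:\ \sum_{m\le n,\ p_m\le tm}p_m=O(n)\Big\}.
\]
\end{definition}

The letters of each $F_n$ are again i.i.d. This is why we assume independence: rearranging a merely stationary sequence changes its law. Schedules are deterministic, except for \emph{uniform insertion}, where the $p_n$ are uniform and independent of each other and of the layers. Our general results apply to it by conditioning.

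\begin{example}
The dynamics \eqref{eq:two} are $p_n=0$ and $p_n=n-1$, both of index $1$. The index remains $1$ if we insert in the middle whenever $n$ is a power of two. The schedule $p_n=\lfloor tn\rfloor$, $0<t<1$, has index $t$. For $t=1/2$ we call it \emph{middle insertion}:
\[
F_{2m}=T_1T_3\cdots T_{2m-1}\,T_{2m}\cdots T_4T_2 .
\]
The schedule $p_n=\lfloor\log n\rfloor$ has index $0$, and so does uniform insertion almost surely.
\end{example}

\section{Framework and strategy}

A \emph{model} consists of a metric space $(X,d)$, a base point $o$, and i.i.d.\ non-expansive maps $T_i:X\to X$ with $\E\,d(o,T_1o)<\infty$. All distances are assumed measurable. The function $a(w)=d(o,wo)$ satisfies
\begin{equation}\label{eq:lip}
a(u)-a(v)\le a(uv)\le a(u)+a(v).
\end{equation}
If the maps preserve distances, it also satisfies
\begin{equation}\label{eq:iso}
a(uvw)\ge a(v)-a(u)-a(w).
\end{equation}

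It is convenient to allow a little more. A \emph{growth function} is a measurable function $a$ on words such that
\[
a(uv)\le a(u)+a(v),\qquad |a(w)|\le c(w),
\]
where $c(w)$ is the sum over the letters of $w$ of a function $c\ge0$ with $\E\,c(T_1)<\infty$. In a model we take $c(T)=d(o,To)$.

Our strategy rests on a count. An insertion creates at most $p_n+1$ new subwords of a given length, and merely shifts the others. If only $O(N)$ subwords are created while the depth goes from $N$ to $2N$, we compare the growing network with one fixed word of length $5N$. If many more are created, the growing network meets patterns that a fixed word almost never contains, and we build a metric that reacts to them. By \eqref{eq:lip}, insertions very near the input need not be counted.

\section{Ergodic theorems}\label{sec:erg}

We use two known results. For a growth function, Kingman's theorem \cite{Ki} says that
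\[
\frac1n a(T_1\cdots T_n)\to\lambda:=\lim_n\frac1n\E\,a(T_1\cdots T_n)\qquad\text{a.s.}
\]
A \emph{metric functional} is an element of the pointwise closure of the functions $h_x=d(\cdot,x)-d(o,x)$, $x\in X$. It is $1$-Lipschitz. The theorem of Gou\"ezel and Karlsson \cite{GK} says that in every model there is a.s.\ a metric functional $h$ with $-h(T_1\cdots T_no)/n\to\lambda$.

In the rest of this section $a$ is a growth function. We start with two estimates in which the order of the layers plays no role.

\begin{lemma}\label{lem:small}
For every $\eps>0$ there is $\delta>0$ such that a.s., for all large $n$, we have $\sum_{i\in S}c(T_i)\le\eps n$ whenever $S\subset\{1,\dots,n\}$ and $|S|\le\delta n$.
\end{lemma}
\begin{proof}
The sum is at most $K\delta n+\sum_{i\le n}c(T_i)\mathbf 1_{c(T_i)>K}$. Choose $K$ large, then $\delta$ small, and apply the strong law.
\end{proof}

\begin{lemma}\label{lem:upper}
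Let $v_n$ consist of some of $T_1,\dots,T_n$, each used at most once, selected and ordered deterministically. Then a.s.\ $a(v_n)\le\lambda|v_n|+o(n)$.
\end{lemma}
\begin{proof}
Fix $\eps>0$, take $\delta$ from Lemma~\ref{lem:small}, and choose $m$ with $\E\,a(T_1\cdots T_m)\le m(\lambda+\eps)$. Cut $v_n$ into blocks $b$ of length $m$ and a remainder. A block is \emph{light} if all its letters have $c\le K$. Choose $K$ so that
\[
\E\big[c(b)\mathbf 1_{b\text{ not light}}\big]\le\eps,\qquad m\,\Prob(c(T_1)>K)<\delta .
\]
For fixed $n$, the variables $a(b)\mathbf 1_{b\text{ light}}$ are independent, bounded by $mK$, and have mean at most $m(\lambda+2\eps)$. By Hoeffding's inequality \cite{Ho} and Borel--Cantelli, their sum eventually exceeds its mean by at most $\eps n$. The number of letters outside light blocks is at most $m+m\,\#\{i\le n:c(T_i)>K\}$, which is eventually below $\delta n$. Hence $a(v_n)\le\lambda|v_n|+4\eps n+O(1)$.
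\end{proof}

The difficulty is therefore in the lower bound. Fix $\eps>0$ and call a word $u$ \emph{bad} if $a(u)<(\lambda-\eps)|u|$. Let $q(N)$ be the probability that $T_1\cdots T_{5N}$ has a bad subword of length at least $N/4$.

\begin{lemma}\label{lem:sum}
$\sum_kq(2^k)<\infty$.
\end{lemma}
\begin{proof}
The words $T_{5N+1}\cdots T_{10N}$, $N=2^k$, are independent. If one has a bad subword $T_{i+1}\cdots T_j$ with $j-i\ge N/4$, then
\[
a(T_1\cdots T_j)-a(T_1\cdots T_i)<\lambda(j-i)-\eps N/4 .
\]
By Kingman's theorem this happens for finitely many $k$ only. The second Borel--Cantelli lemma gives the claim.
\end{proof}

A union bound over all depths in $[N,2N]$ would cost a factor $N$. The following maximal inequality avoids this loss.

\begin{lemma}\label{lem:max}
Let $N\le s\le s'\le2N$ and $N/4\le\ell\le s$, and let $u_n$ consist of the first $\ell$ letters of $F_n$. Then
\[
\Prob\big(u_n\text{ is bad for some }n\in[s,s']\big)\le q(N)\Big(1+\frac1N\sum_{s<n\le s',\ p_n<\ell}(p_n+1)\Big).
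\]
\end{lemma}
\begin{proof}
Let $\xi^s$ be $F_s$ followed by infinitely many fresh independent letters. Obtain $\xi^n$ from $\xi^{n-1}$ by inserting $T_n$ after $p_n$ letters if $p_n<\ell$, and by doing nothing otherwise. Each $\xi^n$ is an i.i.d.\ sequence beginning with $u_n$.

Call a position $i$ bad at time $n$ if $\xi^n_i\cdots\xi^n_{i+\ell-1}$ is bad. Call it \emph{terminal} if it is bad and $i+1,\dots,i+N$ are not. The probability of being terminal does not depend on $i$ or $n$. At a given time at most one of $1,\dots,N$ is terminal, and if one is, the first $3N$ letters contain a bad subword of length $\ell$. So this probability is at most $q(N)/N$.

With probability at least $1-q(N)$, none of $1,\dots,\ell+N$ is bad at time $s$. Assume this, and let $b_n$ be $\ell$ plus the number of insertions performed in $(s,n]$. After an insertion, the subword starting at any $i\ge p_n+2$ is the one that previously started at $i-1$. Hence $b_n+1,\dots,b_n+N$ are not bad at time $n$.

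If some $u_n$ is bad, take the first time $n$ with a bad position in $[1,b_n]$, and the largest such position $i$. Then $i$ is terminal, and an insertion was performed at time $n$. Moreover $i\le p_n+1$, since otherwise $i-1\le b_{n-1}$ was bad at time $n-1$. Summing over these pairs $(n,i)$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:prefix}
Let $1/2<t<\tau$ and $\delta>0$. There are factorizations $F_n=u_nv_n$, with deterministic lengths $(t-\delta)n-1\le|u_n|\le tn$, such that a.s.\ only finitely many $u_n$ are bad.
\end{proposition}
\begin{proof}
For $N=2^k$, split $[N,2N)$ into at most $1+1/\delta$ intervals of integers $[s,s']$ with $s'-s\le\delta N$. On each take $\ell=\lfloor ts\rfloor$. Since $p_n<\ell$ implies $p_n\le tn$, the bound in Lemma~\ref{lem:max} is $O(q(N))$. Apply Lemma~\ref{lem:sum} and Borel--Cantelli.
\end{proof}

\section{Metric spaces}\label{sec:metric}

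We now build the spaces that show our criteria to be sharp. In this section the letters $T_i$ are fair coin tosses from $\cA=\{\mathtt0,\mathtt1\}$. The next lemma, proved in Appendix~\ref{app:marker}, provides rare patterns that the growing network nevertheless finds.

\begin{lemma}\label{lem:marker}
Let $0<\delta<1/2$ and $I\subset\{n:p_n\le(1-\delta)n\}$, and suppose that $\sum_{m\in I,\,m\le n}p_m$ is not $O(n)$. For every $\eta>0$ there are arbitrarily large $N$ and sets $B\subset\cA^\ell$, where $\ell=4\lfloor\delta N/8\rfloor$, such that:
\begin{enumerate}
\item $2^{-\ell}|B|\le\eta/N$;
\item with probability at least $1-\eta$, there is $n\in I\cap(N,2N]$ such that $F_n$ has exactly one occurrence of a word from $B$, and this occurrence contains $T_n$.
\end{enumerate}
\end{lemma}

Given $\delta$ and $I$, apply the lemma with $\eta_k=\delta^22^{-k}/10$, $k\ge1$, to obtain $N_k,\ell_k,B_k$. We call the words of $B_k$ \emph{$k$-markers}, and a depth $n$ as in item 2 \emph{$k$-exceptional}. Almost surely there is such a depth for all large $k$.

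A position $i$ in a word is \emph{$k$-affected} if a $k$-marker ends in $[i-3N_k/\delta,\,i]$. In a random word this has probability at most $4\eta_k/\delta\le\delta2^{-k}$. We let $N_k$ increase so fast that
\begin{equation}\label{eq:fast}
4N_{k-1}/\delta\le\delta N_k,\qquad\sum_{j>k}4N_k/\ell_j\le\delta,
\end{equation}
and that a.s., for all large $k$ and all $n\in(N_k,2N_k]$,
\begin{equation}\label{eq:few}
\text{at most $2\delta n$ positions of $F_n$ are $j$-affected for some $j<k$.}
\end{equation}
The last requirement can be met because the count has mean at most $\delta n$, and changing one letter alters it by at most $4N_{k-1}/\delta$. By the bounded differences inequality \cite{Mc} and a union bound over $n$, it fails with probability at most $2^{-k}$ once $N_k$ is large.

\subsection{A metric on words}\label{sec:words}

We describe a walker on the line who reads a word from the left, turns around at each marker, and then slowly recovers. Fix $\kappa\in[0,1]$. Given a word, put $s_k(i)=1$ for $i\le0$, and
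\[
s_k(i)=\begin{cases}-\kappa\,s_k(i-1)&\text{if a $k$-marker ends at }i,\\ \min\{1,\ s_k(i-1)+\delta/N_k\}&\text{otherwise.}\end{cases}
\]
Then define
\[
g_k(i)=\frac1{\ell_k}\sum_{j=0}^{\ell_k-1}s_k(i-j),\qquad H(w)=\sum_{i=1}^{|w|}\prod_kg_k(i).
\]
The number $g_k(i)\in[-1,1]$ depends only on the first $i$ letters, and $|g_k(i)-g_k(i-1)|\le2/\ell_k$. It equals $1$ unless $i$ is $k$-affected, so the product is finite. On the set $X$ of finite words, with $o$ the empty word, let
\[
d(y,z)=\mathbf 1_{y\ne z}+\sup_{u\in X}|H(uy)-H(uz)| .
\]
This is at most $1+|y|+|z|$, and it is a metric. The maps $y\mapsto\mathtt0y$ and $y\mapsto\mathtt1y$ are non-expansive, since they restrict the range of the supremum. A position of $F_n$ is affected with probability at most $\delta$, and $d(o,w)\ge H(w)$. Therefore
\begin{equation}\label{eq:lam1}
\lambda\ge1-2\delta .
\end{equation}

\subsection{A metric on the free group}\label{sec:free}

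Take the Cayley tree of the free group on $\cA$, with edges of length $1$ and identity $o$. For every group element $g$, every $k$-marker $b$ and all $u,v\in\cA^{\ell_k}$, add a \emph{shortcut} of length $2\ell_k$ between $g$ and $gubv$. The path metric $d$ is left-invariant and lies between $2/3$ and $1$ times the word metric. We claim that left multiplication by the two letters has
\begin{equation}\label{eq:lam2}
\lambda\ge1-\delta/10 .
\end{equation}

Let $w\in\cA^n$. Give an edge of the tree segment $[o,w]$ weight $0$ if, for some $k$, it belongs to an occurrence of a $k$-marker in $w$ or to the $\ell_k$ edges on either side of one. Give the other edges weight $1$. Let $\phi(g)$ be the total weight between $o$ and the projection of $g$ to $[o,w]$. Then $|\phi(g)-\phi(g')|$ is the weight of the segment $[g,g']\cap[o,w]$.

Consider a shortcut, so that $g'=gubv$. If this segment contains all edges of $b$, then $b$ occurs there in $w$ and the weight is $0$. Otherwise the segment has fewer than $2\ell_k$ edges. Thus $\phi$ is $1$-Lipschitz for $d$, and $d(o,w)\ge\phi(w)$. For random $w$, an edge has weight $0$ with probability at most $\sum_k3\ell_k\eta_k/N_k\le\delta/10$. This proves \eqref{eq:lam2}.

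\section{Main results}

\subsection{Non-expansive layers}

By Proposition~\ref{prop:prefix}, when $\tau>1/2$ roughly the first $\tau n$ letters of $F_n$ carry the orbit away at the usual speed. At worst, the remaining letters bring it back at that speed. This worst case can be approached for every schedule.

\begin{theorem}\label{thm:main}
Fix a schedule of index $\tau$.
\begin{enumerate}
\item In every model, almost surely,
\[
(2\tau-1)_+\lambda\le\liminf_{n\to\infty}\frac{d(o,F_no)}n\le\limsup_{n\to\infty}\frac{d(o,F_no)}n=\lambda .
\]
Moreover, for each $\eps>0$, the depths with $|d(o,F_no)/n-\lambda|>\eps$ have summable reciprocals.
\item For every $\eps>0$ there is a model, with two maps chosen by a fair coin and $\lambda>0$, in which almost surely
\[
\liminf_{n\to\infty}\frac{d(o,F_no)}n\le\big((2\tau-1)_++\eps\big)\lambda .
\]
\end{enumerate}
In particular, $d(o,F_no)/n$ converges a.s.\ in every model if and only if $\tau=1$.
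\end{theorem}

\begin{proof}
1. Lemma~\ref{lem:upper} gives $\limsup a(F_n)/n\le\lambda$. Lemma~\ref{lem:sum} gives
\[
\sum_n\frac1n\Prob(F_n\text{ is bad})\le\sum_kq(2^k)<\infty .
\]
Together these prove the last assertion of item 1, and hence the equality. For the lower bound we may assume $\tau>1/2$. By Proposition~\ref{prop:prefix}, \eqref{eq:lip} and Lemma~\ref{lem:upper},
\[
a(F_n)\ge a(u_n)-a(v_n)\ge(\lambda-\eps)|u_n|-\lambda|v_n|-o(n).
\]
Now let $\eps,\delta\to0$ and $t\to\tau$.

2. For $\tau=1$ any two-map model with $\lambda>0$ will do, so assume $\tau<1$. Let $0<\delta<(1-\tau)/2$ and $I=\{n:|p_n-\tau n|\le\delta n\}$. The sum defining $\tau$ is not $O(n)$ for $t=\tau+\delta$, while the terms with $p_m<(\tau-\delta)m$ contribute $O(n)$. So Lemma~\ref{lem:marker} applies. Take the space of Section~\ref{sec:words} with $\kappa=\min\{1,\tau/(1-\tau)\}$, so that
\[
\tau-\kappa(1-\tau)=(2\tau-1)_+ .
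\]

Let $k$ be large, let $n$ be $k$-exceptional, and put $w=F_n$. Let $u$ be any word, and number the positions of $uw$ so that $w$ occupies $1,\dots,n$. We estimate the three parts of the product $\prod_jg_j(i)$ on these positions. All implied constants are absolute.

\emph{Levels $j>k$.} By \eqref{eq:fast}, their product stays within $\delta$ of its value $\gamma\in[-1,1]$ at $i=1$.

\emph{Levels $j<k$.} A position $i>4N_{k-1}/\delta$ is $j$-affected in $uw$ only if it is so in $w$. By \eqref{eq:fast} and \eqref{eq:few}, their product is $1$ at all but $3\delta n$ positions.

\emph{Level $k$.} A $k$-marker ending at a position $\ge\ell_k$ lies in $w$. So there is exactly one, and it ends at a position $r$ with $|r-\tau n|\le2\delta n$. Put $\sigma=s_k(r-1)$. The function $s_k$ varies by at most $2\delta$ on each of $[\ell_k-1,r-1]$ and $[r,n]$. Apart from at most $3\ell_k\le2\delta n$ positions, we therefore have $g_k(i)=\sigma+O(\delta)$ for $i<r$ and $g_k(i)=-\kappa\sigma+O(\delta)$ for $i\ge r$.

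Summing over $i$ gives
\[
H(uw)-H(u)=\gamma\sigma\big(\tau-\kappa(1-\tau)\big)n+O(\delta n),
\]
uniformly in $u$. Hence $d(o,F_no)\le1+(2\tau-1)_+n+O(\delta n)$. In view of \eqref{eq:lam1}, it suffices to take $\delta$ small.
\end{proof}

For example, inserting three quarters of the way toward the input can cost up to half of the growth rate, and no more. Inserting in the middle can cost almost all of it.

\subsection{Isometric case}

For isometries, \eqref{eq:iso} makes a neighborhood of the output harmless too. The relevant condition becomes
\begin{equation}\label{eq:bulk}
\sup_N\#\{n\in(N,2N]:\ \delta n\le p_n\le(1-\delta)n\}<\infty\qquad\text{for every }\delta>0 .
\end{equation}

\begin{theorem}\label{thm:iso}
If \eqref{eq:bulk} holds, then $d(o,F_no)/n\to\lambda$ a.s.\ in every model of distance-preserving maps. If it fails, there is a left-invariant metric on the free group on two generators, bi-Lipschitz to the word metric, for which $d(o,F_no)/n$ a.s.\ diverges when the generators are chosen by a fair coin.
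\end{theorem}

\begin{proof}
Assume \eqref{eq:bulk}, and fix $\eps>0$ and $0<\delta<1/8$. For $N=2^k$, split $[N,2N)$ into a bounded number of intervals $[s,s']$ such that $s'-s\le\delta N$ and no $n\in(s,s']$ has $\delta n\le p_n\le(1-\delta)n$. Let $v$ be $F_s$ with $\lceil2\delta N\rceil$ letters removed from each end. No insertion in $(s,s']$ falls inside $v$. So for $n\in[s,s']$ we have $F_n=uvw$ with $|u|+|w|\le5\delta N+2$.

By Lemma~\ref{lem:sum}, a.s.\ only finitely many of the words $v$ are bad. For small $\delta$, \eqref{eq:iso} and Lemma~\ref{lem:small} then give $a(F_n)\ge(\lambda-\eps)|v|-\eps n$ for large $n$. Letting $\delta,\eps\to0$ and using Lemma~\ref{lem:upper} proves convergence.

If \eqref{eq:bulk} fails, Lemma~\ref{lem:marker} applies to $I=\{n:\delta n\le p_n\le(1-\delta)n\}$ for some $\delta<1/2$. Take the metric of Section~\ref{sec:free}. At a $k$-exceptional depth the marker has at least $\delta N_k-\ell_k\ge\ell_k$ letters on each side, so a shortcut is available. For large $k$ this gives $d(o,F_no)\le n-\ell_k\le(1-\delta/5)n$. But the upper limit of $d(o,F_no)/n$ is $\lambda\ge1-\delta/10$.
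\end{proof}

\subsection{The asymptotic direction}

The multiplicative ergodic theorem asks for one functional that follows the orbit at all depths. This is a stronger demand on the schedule.

\begin{theorem}\label{thm:dir}
A schedule satisfies $p_n/n\to1$ if and only if, in every model, there is a.s.\ a metric functional $h$ with $-h(F_no)/n\to\lambda$.
\end{theorem}

\begin{proof}
If $p_n/n\to1$, then $r_n=\min\{n,\inf_{m>n}p_m\}=n-o(n)$, and the first $r_n$ letters of $F_n$ never move again. These letters form an i.i.d.\ sequence $T_1',T_2',\dots$. By Lemma~\ref{lem:small}, $d(F_no,T_1'\cdots T'_{r_n}o)=o(n)$. So the functional that \cite{GK} provides for $(T_i')$ works.

Conversely, let two letters, chosen by a fair coin, act by left multiplication on the binary tree of words. Here $\lambda=1$. Write $y\wedge z$ for the longest common prefix. Since $h_x(y)=|y|-2|y\wedge x|$, every metric functional satisfies
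\[
2|y\wedge z|\ge\min\{|y|-h(y),\ |z|-h(z)\}.
\]
The existence of $h$ therefore forces $|F_{n-1}\wedge F_n|=n-o(n)$. On the other hand, $|F_{n-1}\wedge F_n|\ge p_n+j$ requires $j+1$ specified letters to be equal, which has probability $2^{-j}$. Hence a.s.\ $|F_{n-1}\wedge F_n|\le p_n+O(\log n)$, and $p_n/n\to1$.
\end{proof}

\subsection{Dynamics of distances and decision functions}

In \cite{AK} the layers also act by pull-back on distance functions and on decision functions. This reverses the order of composition, so the relevant schedule is the reflected one, $p_n^*=n-1-p_n$. Let $\Omega\subset\R^d$ be a cube, and let $J_T$ denote the Jacobian determinant.

\begin{corollary}
\begin{enumerate}
\item Let the layers be bi-Lipschitz injections $\Omega\to\Omega$ whose bi-Lipschitz constants have integrable logarithm. If $p^*$ has index $1$, then $\frac1n\log\Lip(F_n)$ converges a.s.
\item Let the layers be diffeomorphisms of $\Omega$ with integrable distortion $\sup_{x,y}\log|J_T(x)/J_T(y)|$. Under \eqref{eq:bulk}, the distortion of $F_n$ divided by $n$ converges a.s.
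\end{enumerate}
In both cases the limit is the same as for the dynamics \eqref{eq:two}.
\end{corollary}

\begin{proof}
In item 1, $a=\log\Lip$ is a growth function, with $c$ the logarithm of the bi-Lipschitz constant, and $a(vu)\ge a(u)-c(v)$. Read all words backwards, apply Proposition~\ref{prop:prefix} with $t$ near $1$ and $\delta$ small, and use Lemmas~\ref{lem:small} and~\ref{lem:upper}. In item 2, the chain rule and surjectivity show that the distortion is a growth function satisfying \eqref{eq:iso}. The first half of the proof of Theorem~\ref{thm:iso} uses nothing else.
\end{proof}

\section{Networks of fixed width}\label{sec:width}

The spaces of Section~\ref{sec:metric} were designed for a given schedule. We now look at networks acting on $\R^d$. The proofs are in Appendix~\ref{app:width}.

\subsection{Linear and TanH networks}

For invertible linear layers there is no restriction on the schedule. Under stronger assumptions this follows from summable deviation bounds such as those in \cite{BQ}. In fact a first moment is enough.

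\begin{theorem}\label{thm:GL}
Let $T_i$ be i.i.d.\ in $GL_d(\R)$ with $\E\log\max\{\|T_1\|,\|T_1^{-1}\|\}<\infty$. For every schedule, $\frac1n\log\|F_n\|$ converges a.s.\ to the top Lyapunov exponent.
\end{theorem}

Mixing singular and invertible matrices is known to make the exponent depend irregularly on the matrices, because some products nearly vanish, see \cite{DDGK}. The same effect destroys the deep limit. Let $P$ be the orthogonal projection of $\R^2$ onto the first axis, and let $R$ be the rotation by
\[
\theta=\frac\pi2\sum_{k\ge1}\frac1{j_k},\qquad j_k=2^{m_k},\quad m_1=4,\quad m_{k+1}=2^{j_k-k}.
\]

\begin{theorem}\label{thm:PR}
Choose $W_i\in\{P,R\}$ by a fair coin, and use middle or uniform insertion.
\begin{enumerate}
\item For $T_i=W_i$, the sequence $\frac1n\log\|F_n\|$ converges in probability to a finite $\lambda<0$, but a.s.\ its lower limit is $-\infty$.
\item For $T_i(x)=\tanh(sW_ix)$ on $[-1,1]^2$, with $0<s<e^{3\lambda/2}$, the sequence $\frac1n\log\Lip(F_n)$ converges in probability to a finite limit, but a.s.\ it diverges.
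\end{enumerate}
\end{theorem}

\subsection{Positive models}

The positive models of \cite{AK} are self-maps of the positive cone that preserve the coordinatewise order and satisfy $tT(x)\le T(tx)$ for $0<t<1$. They are non-expansive for the Thompson metric $\max_i|\log(x_i/y_i)|$, so Theorem~\ref{thm:main} applies. For uniform insertion, its lower bound $0$ is attained with two neurons.

\begin{theorem}\label{thm:pos}
There is an i.i.d.\ positive model on $\R_+^2$, with piecewise linear layers that all map $x_0=(1,1)$ to $(e,e)$, such that under uniform insertion, almost surely,
\[
\liminf_{n\to\infty}\frac1n\log\|F_nx_0\|_\infty=0,\qquad\limsup_{n\to\infty}\frac1n\log\|F_nx_0\|_\infty\ge\frac12 .
\]
\end{theorem}

In this model the neurons hold two copies of a signal. Rare layers damage one copy, and more frequent layers repair it from the other. At exceptional depths, all the strong repairs between two damages are applied to the wrong copy.

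\section{Conclusion and outlook}

We have found the schedules under which the growth rate, the growth rate of isometries, and the asymptotic direction exist in every model. Our examples of divergence are specially constructed, and they say nothing against standard initializations. Even in these examples the exceptional depths have density zero.

Two questions remain. We do not know whether Theorem~\ref{thm:GL} extends to the Lipschitz constant of TanH networks with uniformly invertible weights. Nor do we know the criterion for arbitrary growth functions, where neither end of the word can be discarded. A natural candidate is $\sum_{m\le n}\min\{p_m,p_m^*\}=O(n)$.

\appendix

\section{Markers: Proof of Lemma~\ref{lem:marker}}\label{app:marker}

Along a sequence of $N\to\infty$ we have $N^{-1}\sum_{n\in I\cap(N,2N]}p_n\to\infty$. All limits below are taken along this sequence.

\emph{Selecting subwords.} Boundedly many intervals $[A,A+\ell/4)$, with $A$ a multiple of $\ell/4$, cover $[0,2N)$. Keep the times $n\in I\cap(N,2N]$ for which $p_n$ lies in the interval that contributes most to the sum. Put $A'=(A-\ell/4)_+$ and $h_n=p_n-A'$. Then
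\[
\frac{\ell}{8N}\,p_n\le h_n<\frac\ell2,
\]
so $h_*:=(2N)^{-1}\sum h_n\to\infty$. Discard the times with $h_n<h_*$, which removes at most half of $\sum h_n$. Call the remaining times \emph{selected}.

A \emph{window} is a pair $(n,i)$ with $n$ selected and $A'<i\le A'+1+h_n/2$. Its \emph{content} is the subword of $F_n$ of length $\ell$ starting at position $i$. It fits in $F_n$, because $i\le p_n+1$ and $p_n+\ell\le n$. The letter $T_n$ lies in its first half and is preceded by at least $h_n/2$ of its letters. The number $M$ of windows satisfies $M/N\to\infty$ and $M\le N\ell$.

\emph{Most contents are distinct.} Two windows \emph{match} at one of their $\ell$ places if they have the same variable $T_r$, with the same index, there. If they fail to match at $D$ places, their contents agree with probability at most $2^{-D/2}$. Indeed, the $D$ required equalities form a loopless multigraph of degree at most two, and a component with $j$ edges imposes at least $j/2$ independent conditions.

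Compare $(n,i)$ with another window $(m,i')$, where $m\le n$. If they have no match in the second half, then $D\ge\ell/2$. Suppose they match there, with the variable $T_r$. Then $m<n$. From time $m$ on, the position of $T_r$ exceeds $A'+\ell/2$, so every selected insertion moves it to the right. Hence
\[
1\le\#\{\text{selected times in }(m,n]\}\le i-i'\le h_n/2 ,
\]
which leaves at most $h_n^2$ choices of $(m,i')$. Such a window cannot match $(n,i)$ at a place before $T_n$, because inserting $T_n$ increased the distance from that letter to $T_r$. So $D\ge h_n/2$.

The probability that $(n,i)$ has the same content as another window with $m\le n$ is therefore at most
\[
h_n^22^{-h_n/4}+N\ell\,2^{-\ell/4}=o(1),
\]
uniformly. By Markov's inequality, there are at least $M/2$ distinct contents with probability $1-o(1)$.

\emph{Choosing $B$.} Include each word of length $\ell$ independently, and independently of the letters, with probability $\rho=N^{-1}(M/N)^{-2/3}$. Then
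\[
M\rho\to\infty,\qquad MN\rho^2\to0,\qquad N\rho\to0 .
\]
The probability that no content lies in $B$ is at most $e^{-M\rho/2}+o(1)=o(1)$. The probability that the content of some window $(n,i)$ and a subword at another position of $F_n$ both lie in $B$ is at most $2NM(\rho^2+2^{-\ell/2})=o(1)$. Finally, $\E\,2^{-\ell}|B|=\rho=o(1/N)$. By Markov's inequality, for large $N$ some fixed $B$ has both required properties. \qed

\section{Proofs for networks of fixed width}\label{app:width}

\subsection{Invertible matrices: Proof of Theorem~\ref{thm:GL}}

The upper bound is Lemma~\ref{lem:upper}, with $c(T)=\log\max\{\|T\|,\|T^{-1}\|\}$. For the lower bound we use two results of Furstenberg and Kifer \cite{FKi}, valid under our moment condition. The top exponent $\lambda$ of block triangular matrices is the largest of the top exponents of the diagonal blocks. For an irreducible law, the continuous function $\psi(x)=\E\log(\|T_1x\|/\|x\|)$ has integral $\lambda$ against every stationary measure on projective space.

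By the first result we may assume irreducibility. For a unit vector $x$, the number $\frac1m\E\log\|T_1\cdots T_mx\|$ is the integral of $\psi$ against a Ces\`aro average of the laws of the projective chain started at $x$. All limit points of these averages are stationary, even when $x$ varies with $m$. So, given $\eps>0$, there is $m$ with
\[
\E\log\|T_1\cdots T_mx\|\ge m(\lambda-\eps)\qquad\text{for all unit }x .
\]
Cut $F_n$ into blocks $b_1,b_2,\dots$ of length $m$, starting from the right, and define light blocks as in Lemma~\ref{lem:upper}. Feed a fixed unit vector into $F_n$, and let $Y_j$ be the change of its log-norm across $b_j$. Then $|Y_j|\le c(b_j)$. The variables $Y_j\mathbf 1_{b_j\text{ light}}$ are bounded by $mK$ and have conditional mean at least $m(\lambda-2\eps)$ given the earlier blocks. By the Azuma--Hoeffding inequality and Borel--Cantelli, their sum is eventually at least $(\lambda-3\eps)n$. By Lemma~\ref{lem:small}, the remaining letters contribute at least $-\eps n$. \qed

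\subsection{A rotation and a projection: Proof of Theorem~\ref{thm:PR}}

\emph{The exponent is finite.} Since $PR^jP=\cos(j\theta)P$, the norm of a word is the product of $|\cos j\theta|$ over the occurrences of subwords $PR^jP$. So the Furstenberg--Kesten exponent is
\[
\lambda=\sum_{j\ge1}2^{-j-2}\log|\cos j\theta| .
\]
The sum $\sum_{i\le k}1/j_i$ is an odd multiple of $1/j_k$, and the tail is at most $2/j_{k+1}\le1/(2j_k^2)$. Hence
\[
|\cos j\theta|\ge\frac1{2j_k}\quad(1\le j<j_k),\qquad|\cos j_k\theta|\le\pi j_k2^{-m_{k+1}} .
\]
The terms with $j_k\le j<j_{k+1}$ contribute $O(2^{-j_k}m_{k+1})=O(2^{-k})$ to the series. So $\lambda$ is finite and negative.

Put $L=j_k+2$ and $N=2^{j_k-2k}$, and let $\Pi$ be the word $PR^{j_k}P$. We claim that, with probability tending to $1$ as $k\to\infty$,
\begin{equation}\label{eq:hit}
\text{some $F_n$, $N\le n\le2N$, contains $\Pi$ with at least $n/3$ letters to its right.}
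\end{equation}
For each schedule we count the occurrences $Z$ of $\Pi$ in a family of subwords of length $L$. By Chebyshev's inequality it suffices to show that $\mu=\E Z\to\infty$ and $\Var Z=O(\mu)$. Note that $N2^{-L}=4^{-k-1}$.

\emph{Middle insertion.} Use the subwords of $F_{2m}$, $N/2<m\le N$, with $x$ letters to the left of the center and $L-x$ to its right, where $L/3\le x\le2L/3$. Then $\mu\sim L4^{-k}/24\to\infty$. Each of these subwords shares variables with at most $2L^2$ others.

Suppose two of them both read $\Pi$. On either side of the center, each consists of an outer $P$ followed inward by $R$'s. So on that side they have the same outer variable or are disjoint. The two outer variables determine $(m,x)$, so distinct subwords are disjoint on at least one side, and together involve at least $4L/3$ variables. Thus $\Var Z\le\mu(1+2L^22^{-L/3})$.

\emph{Uniform insertion.} Let $M=8^k$ and $n_i=N+iN/M$. Use the subwords starting in the first $N/2$ positions of $F_{n_1},\dots,F_{n_M}$. Then $\mu=2^k/8$, also conditionally on the schedule, so $\Var Z$ is the mean of the conditional variance. Given the schedule, subwords without common variables are independent. Two overlapping occurrences at the same depth share exactly one letter.

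A subword at depth $n_i$ shares variables with at most $2L$ subwords at each earlier depth. Both read $\Pi$ with conditional probability at most $2^{-L-Y}$, where $Y$ is the number of letters of the later subword with index above $n_{i-1}$. The indices in $F_{n_i}$ are in uniformly random order, so $Y$ is hypergeometric with success proportion at least $1/(2M)$. Comparison with sampling with replacement \cite[Theorem 4]{Ho} gives $\E\,2^{-Y}\le e^{-L/(4M)}$. Therefore
\[
\Var Z\le\mu\big(1+2^{2-L}+4LMe^{-L/(4M)}\big)=O(\mu).
\]

\emph{Conclusion.} Almost surely \eqref{eq:hit} holds for infinitely many $k$. At such a depth, $\|F_n\|\le\pi j_k2^{-2^kN}$ in the linear case. This proves item 1.

For item 2, Kingman's theorem gives convergence in probability to a constant $\Lambda\le\log s$. The derivative at the origin shows that $\Lambda\ge\log s+\lambda$. Every layer is $s$-Lipschitz and fixes $0$. So under \eqref{eq:hit}, all data passing through the layers of $\Pi$ have norm at most $\sqrt2s^{n/3}$, and there the derivative of the activation is within $2s^{2n/3}$ of the identity. Consequently
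\[
\Lip(F_n)\le s^n\big(|\cos j_k\theta|+2Ls^{2n/3}\big).
\]
The lower limit is thus at most $\frac53\log s<\Lambda$, while the upper limit is at least $\Lambda$. \qed

\subsection{Two neurons: Proof of Theorem~\ref{thm:pos}}

We work in logarithmic coordinates, so that $x_0$ becomes $(0,0)$. Define a \emph{damage} and a \emph{repair} of strength $K$ by
\[
(x,y)\mapsto\big(x,\max\{y-K,0\}\big),\qquad(x,y)\mapsto\big(x,\max\{y,\min\{x,y+K\}\}\big).
\]
A layer first swaps the coordinates with probability $1/2$. Independently, it then applies a damage of strength $K_k$ with probability $\alpha_k$, a repair of strength $K_k$ with probability $\beta_k$, or nothing. We call $k\ge1$ the \emph{level}. Finally, the layer adds $1$ to both coordinates. In the original coordinates these maps are piecewise linear, order-preserving and subhomogeneous.

The parameters are
\[
K_k=3N_k,\qquad\alpha_k=\frac{G_k}{N_k},\qquad\beta_k=\frac{2\alpha_k}{\rho_k},\qquad\rho_k=\frac{4^{-k}}{100\,G_k},\qquad G_k=k^2\Big(1+\sum_{i<k}\beta_iK_i\Big).
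\]
Since $\beta_iK_i=6G_i/\rho_i$, the increasing sequence $G_k$ does not depend on the integers $N_k$. These are chosen successively and large, so that in particular $\alpha_{k+1}\le\alpha_k/2$ and $\sum(\alpha_k+\beta_k)\le1$.

\emph{The usual growth rate.} Replacing $\max\{y-K,0\}$ by $y-K$ only lowers the orbit. Make this replacement, apply the layers one by one, and put $g=|x-y|$. The larger coordinate gains $1$ at each step, and a damage of level $k$ costs it at most $\min\{K_k,g\}$. Such a damage increases $g$ by at most $K_k$. A repair of level $k$ never increases $g$, and with conditional probability $1/2$ it acts on the smaller coordinate and replaces $g$ by $(g-K_k)_+$. (Ties are broken before the swap.)

Hence $g\le\sum_kK_kQ_k$, where $Q_k$ is a birth and death chain started at $0$, with upward probability $\alpha_k$ and downward probability $\beta_k/2$. It is dominated by its geometric stationary law, so $\Prob(Q_k>0)\le\rho_k$ and $\E Q_k\le2\rho_k$. The expected cost per step is at most
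\[
\sum_k\alpha_k\Big(\sum_{i<k}2K_i\rho_i+K_k\sum_{i\ge k}\rho_i\Big)\le\sum_i\frac{6\cdot4^{-i}}{100}+\sum_k\frac{4\cdot4^{-k}}{100}<\frac12 .
\]
So $\lambda\ge1/2$. The original orbit stays in $[0,\infty)^2$, where the distance to the base point is the larger coordinate. Theorem~\ref{thm:main} now gives the claim about the upper limit.

\emph{Exceptional depths.} Fix $k$ and $N_1,\dots,N_{k-1}$. For the moment, replace all operations of level above $k$ by the identity, and let $N=N_k\to\infty$. The positions of the damages and repairs of level $k$ in $F_N$, divided by $N$, converge to independent Poisson processes of rates $G_k$ and $2G_k/\rho_k$.

With limiting probability $1-(1+k)e^{-k}$, there are two such damages among the first $kN/G_k$ letters. Take the leftmost two. The $J$ repairs of level $k$ between them cut that part of the word into $J+1$ stretches. Choose $J_0$ and $\gamma>0$, independent of $N$, so that $J\le J_0$ and all stretches have length at least $\gamma N$, except with limiting probability at most $1/k$.

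Follow the two coordinates through the swaps, and call them \emph{strands}. Let $S$ be the strand hit by the damage that is applied first, which is the one on the right. We want $S$ to occupy the $x$ coordinate at each of the $J$ repairs and at the second damage. This prescribes the parity of the number of swaps in each stretch.

Until depth $2N$, an insertion flips the parity of any given stretch, and no other, with probability at least $\gamma/4$. From any state, the prescribed parities are therefore reached within $J_0+1$ insertions with probability at least $(\gamma/4)^{J_0+1}$. So there is $M$, independent of $N$, such that they are reached at some depth $n\le N+M$ with probability at least $1-1/k$. With probability $1-o(1)$, none of these $M$ new letters has level $k$.

At this depth all coordinates stay in $[0,n]$, and $K_k\ge n$. The first damage resets $S$ to $0$, the repairs of level $k$ miss it, and the second damage resets the other strand. In between, $S$ gains only from the added constants and from repairs of lower level. Afterwards, the larger coordinate gains at most $1$ per layer. By the law of large numbers for the first $kN/G_k$ letters of $F_N$, both output coordinates are at most
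\[
\Big(1+\sum_{i<k}\beta_iK_i\Big)\frac{kN}{G_k}+o(N)=\frac Nk+o(N),
\]
where the error is in probability.

Now fix $N_k$ large. Choose the later $N_j$ so large that a level above $k$ occurs among $T_1,\dots,T_{2N_k}$ with probability at most $1/k$. Then, with probability $1-O(1/k)$, some $n\in[N_k,2N_k]$ has $\log\|F_nx_0\|_\infty\le2n/k$. Almost surely this happens for infinitely many $k$. \qed

\end{document}
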